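# Exactly Calibrated Bayesian Inference of Causal Effects via Phantom Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that randomization can calibrate a Bayesian causal analysis in finite samples at no asymptotic cost. The method draws several treatment effects from the prior, assigns them to the same units according to the design, and adds them to the observed outcomes. For additive effect models, the resulting credible intervals have nominal coverage, averaged over the assignment and the prior on effects. This holds for every set of baseline outcomes, every design, every prior, and every estimand. Our main theorem shows that, under independent assignment, the output also merges with the full Bayesian posterior whenever the analyst's outcome prior is correct and the effects can be learned at rate $o(n^{-1/4})$. The outcome prior is arbitrary apart from a Gaussian noise component, and the posterior need not be asymptotically Gaussian. The rate is sharp: at order $n^{-1/4}$, there are problems in which no method has both properties. A pairwise version gives finite-sample coverage for every stochastic model of the treated outcome given the control outcome.

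## 1 Introduction

A Fisherian randomization test is valid at every sample size and for every set of outcomes (Fisher, 1935). It requires a hypothesis that fixes all treatment effects. When effects vary and only one summary is of interest, the general remedy is to maximize the $p$-value over the remaining parameters (Ding et al., 2016), which is impractical for rich models. A Bayesian analysis integrates these parameters out (Rubin, 1978). However, it requires a model for the outcomes, and its intervals can undercover when that model is wrong (Kleijn and van der Vaart, 2012).

Huch et al. (2025), extending Leavitt (2023), seek a method with a prior on the effects and no model for the outcomes. Their Bayesian randomization inference (BRI) treats the randomization distribution of a statistic as a likelihood. They evaluate it by drawing the effect from its prior and checking coverage. BRI meets this criterion only approximately, because it uses the observed assignment twice. Their exact oracle version would require a second experiment on the same units. Their theory is asymptotic and covers a fixed number of identified parameters.

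This leaves open whether randomization alone can calibrate Bayesian inference in finite samples, and how much information must be given up. Calibration by itself is easy, since the prior is calibrated. The demanding benchmark is the full posterior of an analyst whose outcome model is correct. We prove three results.

1. One method is calibrated for every population and also reproduces this benchmark asymptotically, provided the effects can be learned at rate $o(n^{-1/4})$ (Theorem 1). The priors may be nonparametric, and the estimand may be irregular, such as the largest effect or the fraction of units harmed.
2. No method can extend this conclusion to rate $O(n^{-1/4})$ (Theorem 2).
3. Finite-sample intervals exist for all the stochastic unidirectional models of Huch et al., including those that are not identified (Theorem 3).

The construction makes the real experiment exchangeable with simulated ones whose effects are known. We call these *phantom experiments*. In BRI, a simulated data set carries an imputation error that the real data set does not. Here every data set, including the real one, carries the estimation errors of all the others. The main technical task is to show that these errors do not disturb an arbitrary posterior.

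Several ingredients have precedents. The calibration criterion follows Monahan and Boos (1992) and Cook et al. (2006). Rodrigues et al. (2018) recalibrate posterior quantiles by simulation, assuming a correct simulator for the data. Plasmode simulations and synthetic positive controls plant known effects in real data (Franklin et al., 2014; Schuemie et al., 2018), although simulations that hold outcomes or residuals fixed need not reproduce finite-sample behavior (Ferman, 2026). Our phantom assignments play the role of knockoffs (Candès et al., 2018).

Among finite-sample methods, Lei and Bickel (2021) and Guan (2024) remove linear nuisance parameters by projection. Ritmeester (2026) obtains credible sets without a nuisance prior when some statistic has a distribution that is known or can be bounded given the estimand. Corrected semiparametric posteriors (Ray and van der Vaart, 2020; Yiu et al., 2025) have coverage at fixed effects, but only asymptotically and for smooth estimands. To our knowledge, no earlier method combines finite-sample calibration for all populations with agreement with a general posterior.

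Section 2 introduces the framework, and Section 3 states the main results. Section 4 treats unidirectional models, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Basic Framework

### 2.1 Problem Setup and Assumptions

There are $n$ units, with assignment vector $a\in\{0,1\}^n$ and observed outcomes $y\in\mathbb R^n$. The outcomes depend on $a$, an effect parameter $\theta$, and an unknown *baseline* $u\in\mathbb R^n$. The parameter may be infinite-dimensional. The estimand $\psi=\psi(\theta)$ is real-valued. Covariates are fixed and suppressed, and all maps are measurable.

**Assumption 1.** (*Known Design and Effect Prior*) The assignment $a$ and parameter $\theta$ are independent, with known distributions $P$ and $\Pi$ that do not depend on $u$.

We write $\Pr_u$ and $\mathbb E_u$ for probability and expectation with $u$ fixed. A method returns draws $\psi_1^*,\dots,\psi_K^*$, computed from $(y,a)$ and independent randomness. Their order statistics are $\psi^*_{(l)}$, and their empirical distribution function is $\widehat F$.

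**Definition 1.** The draws are *calibrated* if, for every $u\in\mathbb R^n$ and $1\le l\le K$,
$$
\Pr\nolimits_u\big(\psi<\psi^*_{(l)}\big)\le\frac{l}{K+1}\le\Pr\nolimits_u\big(\psi\le\psi^*_{(l)}\big). \tag{1}
$$

The interval $[\psi^*_{(l)},\psi^*_{(K+1-l)}]$ then has coverage at least $1-2l/(K+1)$, with equality in the absence of ties. Ordinary posterior draws are guaranteed to satisfy (1) only after averaging $u$ over its prior.

### 2.2 The Treatment Effect Model

**Definition 2.** The model is *additive* if $y=u+z(\theta,a)$ for a known function $z$. It is *centered* if
$$
z_i(\theta,a)=w_i\,\tau_i(\theta),\qquad w_i=a_i-\pi_i,\qquad \pi_i=\Pr(a_i=1).
$$

Additive models include constant effects, nonparametric moderation, and interference. They also include unit-level random effects, which can be made part of $\theta$. In a centered model, $\tau_i$ is the effect on unit $i$, and $u_i=(1-\pi_i)y_i(0)+\pi_iy_i(1)$ is the design average of its potential outcomes. This is the parameterization of Robinson (1988).

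### 2.3 The Working Analysis

An ordinary Bayesian analysis adds an *outcome prior* $Q$ for $u$, independent of $\theta$. We write $F(x\mid d)$ for its posterior distribution function of $\psi$, given a data set $d=(y,a)$.

More generally, a *working analysis* is a residual $r(x,d,\zeta)$ together with a map $g(\cdot,d)$ that is nondecreasing and satisfies
$$
g\{r(x,d,\zeta),d\}=x \tag{2}
$$
for every possible value $x$ of $\psi$ and every $\zeta\in(0,1)$. We use two examples.

- A point estimator gives $r=x-\widehat\psi(d)$ and $g(r,d)=\widehat\psi(d)+r$.
- A posterior gives $r=(1-\zeta)F(x-\mid d)+\zeta F(x\mid d)$, with $g$ its quantile function. Equation (2) holds if the posterior gives positive mass to every possible value, or if $F$ is continuous and strictly increasing.

### 2.4 Phantom Experiments

Label the real experiment $(\theta_0,a_0)$. For an additive model, the method has four steps.

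1. Draw $(\theta_k,a_k)$, $k=1,\dots,K$, independently from $\Pi\otimes P$.
2. Form $v=y+\sum_{k=1}^Kz(\theta_k,a_k)$.
3. Estimate each experiment's contribution by the same rule, $\widehat z_k=\widehat z(v,a_k,t)$, where $t$ is an independent seed. Form the cleaned data sets
$$
d_k=\Big(v-\sum_{0\le l\le K,\ l\ne k}\widehat z_l,\ a_k\Big),\qquad k=0,\dots,K.
$$
4. With independent uniform variables $\zeta_k$, return
$$
\psi_k^*=g(R_k,d_0),\qquad R_k=r\{\psi(\theta_k),d_k,\zeta_k\},\qquad k=1,\dots,K.
$$

Step 3 deliberately ignores the known phantom effects. Step 4 records where each phantom estimand falls in its own posterior, and reads off the same quantile for the real experiment. The working analysis is run $K+1$ times without modification.

**Lemma 1.** *Under Assumption 1, these draws are calibrated for every additive model, rule $\widehat z$, and working analysis.*

## 3 Theoretical Results

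Lemma 1 holds whether or not $Q$ is correct. This section determines what the method loses when it is correct.

### 3.1 Theoretical Setup & Assumptions

We take the working analysis to be the posterior under $\Pi$ and $Q$. Expectations without a subscript include $u\sim Q$.

**Assumption 2.** The $a_i$ are independent, the model is centered, and $|\tau_i(\theta)|\le M$ for all $i$ and $\theta$.

**Assumption 3.** Under $Q$, $u=f+\sigma\xi$ for some constant $\sigma>0$, where $\xi\sim\operatorname{Normal}(0,I_n)$ and $f$ is any random vector independent of $\xi$.

**Assumption 4.** The estimand takes $N<\infty$ values, each with positive prior probability.

Assumption 3 allows any regression prior, with errors that are dependent, heteroscedastic, or Gaussian mixtures with scales bounded below. Nothing about $f$ needs to be estimable. Assumption 4 amounts to rounding the estimand, and only $\log N$ enters the bound.

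We use a staged rule in Step 3. Let $J=\lceil\log_2n\rceil$, $q_{-1}=0$, and $q_j=2^{j-J}$ for $0\le j\le J$. Give each unit an independent label $t_i$, uniform on $(0,1]$. Stage $j$ consists of the units with $q_{j-1}<t_i\le q_j$. The earlier units form the set
$$
B_j=\{i:t_i\le q_{j-1}\},
$$
which has expected size $m_j=nq_{j-1}$.

Choose any learner that maps $(i,v_i,a_{ki})_{i\in B_j}$ to an estimate $\widehat\tau_k^{(j)}\in[-M,M]^n$ of $\tau_k=\tau(\theta_k)$. Use the same learner for every $k$, and set
$$
\widehat z_{ki}=w_{ki}\,\widehat\tau_{ki}^{(j)}\quad\text{for $i$ in stage $j$}.
$$
The learner enters the theory only through
$$
\epsilon_j=\Big\{\frac1n\sum_{i=1}^n\mathbb E\big(\tau_{1i}-\widehat\tau_{1i}^{(j)}\big)^4\Big\}^{1/4},\qquad
\Delta=\sqrt n\sum_{j=0}^Jq_j\epsilon_j^2 .
$$
Finally, define
$$
\delta=\frac{K}{8\sigma^2}\exp\Big(\frac{2K^2M^2}{\sigma^2}\Big)\,\Delta .
$$

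### 3.2 Merging with the Full Posterior

Let $d=(y,a_0)$ be the original data. The Euclidean distance between the outcomes in $d_0$ and $d$ can diverge with $n$, so continuity of the posterior would not suffice. We instead compare distributions in total variation (TV).

**Lemma 2.** *Under Assumptions 1–3, the laws of $(\theta_0,d_0)$ and $(\theta_0,d)$ are within TV distance $\delta$.*

Close joint laws do not by themselves make two realized posteriors close. We also use the fact that $d_0$ contains no information about $\theta_0$ beyond $d$. Write $p(\cdot\mid d)$ for the posterior mass function.

**Lemma 3.** *Under Assumptions 1–4,*
$$
\mathbb E\,\big\|p(\cdot\mid d_0)-p(\cdot\mid d)\big\|_{\mathrm{TV}}^2\le2\delta\log(N+1).
$$

It remains to show that Step 4 does not distort the posterior. The $R_k$ share the same baseline, so it is not enough that each is nearly uniform. The proof shows that they are also nearly independent.

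**Theorem 1** (Calibration and merging). *Under Assumptions 1–4, the phantom draws satisfy (1) for every $u\in\mathbb R^n$, and*
$$
\mathbb E\sup_x\big|\widehat F(x)-F(x\mid d)\big|
\le\sqrt{\frac{\pi}{2K}}+3\{\delta\log(N+1)\}^{1/4}. \tag{3}
$$

The benchmark in (3) is the exact posterior from all $n$ original observations. The first term is the usual Monte Carlo bound for $K$ independent posterior draws. The second bounds the cost of calibration, and it depends on $Q$ only through $\sigma$ and the learner's error.

**Corollary 1.** *Consider a sequence of problems satisfying Assumptions 1–4, with $M$ and $\sigma$ fixed.*

*(a) If $\Delta\log(N+1)\to0$ for each fixed $K$, then the left side of (3) tends to zero for some $K_n\to\infty$.*

*(b) For bounded $N$, this condition holds if, for each $K$,*
$$
\epsilon_j\le\omega(m_j)\,m_j^{-1/4},\qquad 1\le j\le J,
$$
*where $\omega$ is bounded, does not depend on $n$, and vanishes at infinity.*

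The next result shows that $\omega$ cannot be replaced by a constant, however small. The obstruction applies to every calibrated method.

**Theorem 2** (Sharpness). *For every $c>0$, there is a sequence of problems satisfying Assumptions 1–4, with $N=2$, $\sigma=1$, and $M=\sqrt c$, for which a learner achieves*
$$
\epsilon_j\le\sqrt c\,n^{-1/4}\quad\text{and}\quad\Delta\le c
$$
*for all $j$ and $K$. Yet every method that returns $K_n\ge5$ calibrated draws satisfies*
$$
\liminf_{n\to\infty}\ \mathbb E\sup_x\big|\widehat F(x)-F(x\mid d)\big|>0.
$$

Effect variation of size $n^{-1/4}$ changes the outcome variance by order $n^{-1/2}$. An analyst who trusts an outcome prior can detect such a change, but randomization does not justify that inference.

### 3.3 Theory Example

Suppose the $\pi_i$ are bounded away from zero and one, and $\max_i\mathbb Eu_i^4$ is bounded. Fix $K$. Appendix A.6 analyzes a least-squares learner based on inverse-probability-weighted outcomes and gives the following rates.

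- *Linear moderation.* If $\tau$ lies in a known $p$-dimensional subspace with leverages $O(p/n)$, then $\Delta=O(p\log n/\sqrt n)$.
- *Smooth moderation.* If $\tau$ is a function from a fixed $\beta$-Hölder ball, evaluated on a regular grid in $[0,1]^D$, then $\Delta=O(n^{1/2-2\beta/(2\beta+D)})$.

In the second case, Corollary 1(a) applies whenever $\beta>D/2$ and $N$ grows polynomially. It covers every prior on the ball and every estimand rounded to that precision. Examples include $\max_i\tau_i$, the fraction of units with $\tau_i<0$, and the gain from the best treatment rule.

## 4 Unidirectional Models

Huch et al. (2025) also consider models that specify only the distribution of $y_i(1)$ given $y_i(0)$. Here $u=y(0)$, and
$$
y_i(1)\mid\theta\sim P_\theta(\cdot\mid u_i),
$$
independently across units and independently of $a$. Their case study uses a nonlinear model of this kind. Phantom effects cannot be applied to a treated unit, because its baseline is unknown.

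We therefore run each phantom experiment inside the real control group. To restore symmetry, we restrict the real experiment to that phantom's control group. Let $y_j$ denote the outcomes of experiment $j$, and define
$$
d_{jk}=(i,y_{ji},a_{ji})_{i:\,a_{ki}=0}.
$$
After drawing $(\theta_k,a_k)$ as before, the analyst observes $d_{0k}$. The analyst can also generate $d_{k0}$, since $u_i$ is known for every real control. Given a working analysis defined on subsets of units, return
$$
\psi_k^*=g\big[r\{\psi(\theta_k),d_{k0},\zeta_k\},\ d_{0k}\big],\qquad k=1,\dots,K.
$$

**Theorem 3.** *Under Assumption 1, for every unidirectional model, working analysis, baseline $u$, and $1\le l\le K$,*
$$
\Pr\nolimits_u\big(\psi<\psi^*_{(l)}\big)\le\frac{2l-1}{K+1},\qquad
\Pr\nolimits_u\big(\psi>\psi^*_{(K+1-l)}\big)\le\frac{2l-1}{K+1}.
$$
*If the working analysis is a point estimator, then for all $s\ge1$,*
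$$
\big(\mathbb E_u|\psi_k^*-\psi|^s\big)^{1/s}\le2\big\{\mathbb E_u|\widehat\psi(d_{0k})-\psi|^s\big\}^{1/s}.
$$

There is no loss in level at $l=1$, so the range of 39 draws is a valid 95% interval. For other $l$, the loss is less than a factor of two. Under fair-coin assignment, $d_{0k}$ is a random half of the data, so the draws inherit the estimator's half-sample rate.

The proof uses the tournament count of Landau (1953), as do Barber et al. (2021), Guan (2024), and, for weak null hypotheses, Sudijono et al. (2026).

## 5 Discussion

Our results separate two roles of an outcome model. Randomization and the prior on effects suffice for calibration, so the outcome model is needed only for precision. When effects can be learned at rate $o(n^{-1/4})$, all of that precision can be retained asymptotically.

Coverage is averaged over $\Pi$, as in the simulations of Huch et al. (2025), and is not guaranteed at each fixed $\theta$. If $\theta$ instead has density at most $\Gamma$ with respect to $\Pi$, the bounds on noncoverage are multiplied by at most $\Gamma$. The choice of baseline is also part of the model, because Assumption 1 takes $\theta$ to be unrelated to it. Theorem 1 uses the design-averaged outcome, whereas Theorem 3 uses the control outcome.

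The constant in $\delta$ grows quickly with $K$. Thus (3) establishes a limit but is not a practical error estimate, and we have not studied numerical performance. Calibration holds for all designs, while merging is proved only for independent assignments and centered models. Whether a calibrated method can match a full posterior in general unidirectional models remains open.

## Appendix A: Proofs of Theoretical Results

We use the convention $\|\mu-\nu\|_{\mathrm{TV}}=\sup_A|\mu(A)-\nu(A)|$ and the standard inequalities
$$
2\|\mu-\nu\|_{\mathrm{TV}}^2\le\mathrm{KL}(\mu\|\nu)\le\chi^2(\mu\|\nu). \tag{4}
$$

### A.1 Proof of Lemma 1

Define $R_0=r\{\psi(\theta_0),d_0,\zeta_0\}$ with a further independent uniform variable $\zeta_0$. For fixed $u$, the triples $(\theta_k,a_k,\zeta_k)$, $0\le k\le K$, are independent and identically distributed, and independent of $t$.

Permuting the triples leaves $v=u+\sum_{k=0}^Kz(\theta_k,a_k)$ unchanged. It therefore permutes the $\widehat z_k$, the $d_k$, and the $R_k$ in the same way. Hence $R_0,\dots,R_K$ are exchangeable.

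Let $R_{(l)}$ be the $l$th smallest of $R_1,\dots,R_K$. In any list of $K+1$ numbers, at most $l$ entries have fewer than $l$ others weakly below them. At least $l$ entries have fewer than $l$ others strictly below them. Exchangeability gives
$$
\Pr\nolimits_u(R_0<R_{(l)})\le\frac l{K+1}\le\Pr\nolimits_u(R_0\le R_{(l)}).
$$
By (2), $\psi=g(R_0,d_0)$, and by monotonicity, $\psi^*_{(l)}=g(R_{(l)},d_0)$. Thus $\psi<\psi^*_{(l)}$ implies $R_0<R_{(l)}$, and $R_0\le R_{(l)}$ implies $\psi\le\psi^*_{(l)}$. This proves (1). ∎

### A.2 Proof of Lemma 2

We remove the cleaning errors one stage at a time, conditioning on earlier stages. This resembles the sample-splitting arguments of asymptotic equivalence theory (Nussbaum, 1996). Early stages have large errors, but they contain few units and their membership is absent from $d_0$.

The outcome vector in $d_0$ is $y+e$, where, for $i$ in stage $j$,
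$$
e_i=\sum_{l=1}^Kw_{li}\,b_{li}^{(j)},\qquad b_{li}^{(j)}=\tau_{li}-\widehat\tau_{li}^{(j)}.
$$
For $0\le j\le J+1$, put $y_i^{[j]}=y_i+e_i1\{i\in B_j\}$. Since $B_0$ is empty and $B_{J+1}$ contains all units, $y^{[0]}=y$ and $y^{[J+1]}=y+e$.

Fix $j\le J$. Let $\mathcal F_j$ be generated by $f$, $\theta_0,\dots,\theta_K$, $a_0$, the set $B_j$, and the variables
$$
(t_i,\xi_i,a_{1i},\dots,a_{Ki}),\qquad i\in B_j.
$$
Every $b_{li}^{(j')}$ with $j'\le j$ is $\mathcal F_j$-measurable. On $B_j$, the vectors $y^{[j]}$ and $y^{[j+1]}$ therefore agree and are $\mathcal F_j$-measurable.

Given $\mathcal F_j$, the variables $t_i,\xi_i,a_{1i},\dots,a_{Ki}$ for $i\notin B_j$ are mutually independent. Each $t_i$ is uniform on $(q_{j-1},1]$, and the others retain their original laws. In particular, such a unit belongs to stage $j$ with probability
$$
h_j=\frac{q_j-q_{j-1}}{1-q_{j-1}}\le q_j.
$$
Both vectors thus have conditionally independent coordinates outside $B_j$, with
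$$
y_i^{[j]}\sim\nu_i=\operatorname{Normal}(f_i+w_{0i}\tau_{0i},\sigma^2),\qquad
y_i^{[j+1]}\sim(1-h_j)\nu_i+h_j\widetilde\nu_i.
$$
Here $\widetilde\nu_i$ is the convolution of $\nu_i$ with the conditional law of $X_i=\sum_{l=1}^Kw_{li}b_{li}^{(j)}$.

Write $\mathbb E_j$ for expectation given $\mathcal F_j$. We have $\mathbb E_jX_i=0$ and $|X_i|\le2KM$. By Cauchy–Schwarz,
$$
(\mathbb E_jX_i^2)^2\le\Big\{\frac14\sum_{l=1}^K(b_{li}^{(j)})^2\Big\}^2\le\frac K{16}\sum_{l=1}^K(b_{li}^{(j)})^4.
$$

Let $X_i'$ be a conditionally independent copy of $X_i$, and put $\Lambda=\exp(4K^2M^2/\sigma^2)$. Integrating a product of Gaussian likelihood ratios gives the standard mixture identity (Ingster and Suslina, 2003). Together with $e^x-1-x\le x^2e^{|x|}/2$, it yields
$$
\chi^2(\widetilde\nu_i\|\nu_i)=\mathbb E_j\exp(X_iX_i'/\sigma^2)-1
\le\frac{\Lambda}{2\sigma^4}(\mathbb E_jX_i^2)^2.
$$
Mixing with $\nu_i$ multiplies this divergence by $h_j^2$. Since KL divergence adds over independent coordinates, (4) bounds the squared TV distance between the conditional laws of $y^{[j+1]}$ and $y^{[j]}$ by
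$$
\frac{q_j^2K\Lambda}{64\sigma^4}\sum_{l=1}^K\sum_{i=1}^n(b_{li}^{(j)})^4.
$$

By symmetry, the double sum has expectation $Kn\epsilon_j^4$. Also, $(\theta_0,a_0)$ is $\mathcal F_j$-measurable. Jensen's inequality now bounds the TV distance between the laws of $(\theta_0,a_0,y^{[j+1]})$ and $(\theta_0,a_0,y^{[j]})$ by
$$
\frac{K\sqrt\Lambda}{8\sigma^2}\,\sqrt n\,q_j\epsilon_j^2.
$$
Summing over $j$ gives $\delta$. ∎

### A.3 Proof of Lemma 3

Assumption 3 makes the likelihood positive and bounded. Bayes' formula therefore defines $p(x\mid d')>0$ for every data set $d'$ and each of the $N$ values $x$. In particular, (2) holds.

For a mass function $p$, define the smoothed logarithmic score
$$
S(p,x)=\log(p_x+1/N)+\frac1N\sum_{x'}\log(p_{x'}+1/N).
$$
Its values lie in an interval of length $2\log(N+1)$. Write $\bar p_x=(p_x+1/N)/2$. For any mass functions $p$ and $p'$, (4) gives
$$
\sum_xp_x\{S(p,x)-S(p',x)\}=2\,\mathrm{KL}(\bar p\|\bar p')\ge\|p-p'\|_{\mathrm{TV}}^2. \tag{5}
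$$

Let $\mathcal G$ be generated by $d$, $t$, and $(\theta_k,a_k,\zeta_k)_{k=1}^K$. These additional variables are jointly independent of $(\theta_0,d)$, so the conditional law of $\psi$ given $\mathcal G$ is $p(\cdot\mid d)$. Moreover, $d_0$ is $\mathcal G$-measurable. Applying (5) conditionally gives
$$
\mathbb E\|p(\cdot\mid d)-p(\cdot\mid d_0)\|_{\mathrm{TV}}^2
\le\mathbb E\,S\{p(\cdot\mid d),\psi\}-\mathbb E\,S\{p(\cdot\mid d_0),\psi\}.
$$
The right side compares expectations of one bounded function under the two laws in Lemma 2. It is at most $2\delta\log(N+1)$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

Calibration follows from Lemma 1. Put $\eta=\{2\delta\log(N+1)\}^{1/2}$. By Lemma 3,
$$
\mathbb E\sup_x|F(x\mid d_0)-F(x\mid d)|\le\eta. \tag{6}
$$

*Step 1: The residuals are nearly independent and uniform.* Let $U=r(\psi,d,\zeta_0)$ be the residual from the original data. Given $\mathcal G$, this is a randomized probability integral transform under the true conditional law of $\psi$. Hence $U$ is uniform and independent of $\mathcal G$. The variables $R_1,\dots,R_K$ are $\mathcal G$-measurable, and (6) gives $\mathbb E|R_0-U|\le\eta$.

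By exchangeability, any $m$ of $R_0,\dots,R_K$ have the same joint law $\mu_m$. Let $\lambda$ be the uniform law on $[0,1]$, and let $W$ denote Wasserstein distance for the $\ell_1$ metric. Comparing $(R_0,R_1,\dots,R_{m-1})$ with $(U,R_1,\dots,R_{m-1})$ shows that
$$
W(\mu_m,\lambda\otimes\mu_{m-1})\le\eta.
$$
The triangle inequality then gives
$$
W(\mu_m,\lambda^{\otimes m})\le\eta+W(\mu_{m-1},\lambda^{\otimes(m-1)}),
$$
so $W(\mu_K,\lambda^{\otimes K})\le K\eta$. We may therefore couple the residuals with mutually independent uniform variables $U_1,\dots,U_K$ such that
$$
\frac1K\sum_{k=1}^K\mathbb E|R_k-U_k|\le\eta. \tag{7}
$$

*Step 2: Their empirical distribution is nearly uniform.* Let $G$ and $G^\circ$ be the empirical distribution functions of $R_1,\dots,R_K$ and $U_1,\dots,U_K$. Let $T$ and $T^\circ$ be their supremum distances from the identity on $[0,1]$.

Suppose $G(s_0)-s_0=T^\circ+h$ with $h>0$. Then $s_0+h\le1$, and monotonicity gives
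$$
G(s)-G^\circ(s)\ge h-(s-s_0),\qquad s_0\le s\le s_0+h.
$$
Thus $\int_0^1|G-G^\circ|\ge h^2/2$. A negative deviation is handled on $[s_0-h,s_0]$. It follows that
$$
T\le T^\circ+\Big(2\int_0^1|G-G^\circ|\Big)^{1/2}
\le T^\circ+\Big(\frac2K\sum_{k=1}^K|R_k-U_k|\Big)^{1/2}.
$$
Massart (1990) shows that $\Pr(T^\circ>x)\le2e^{-2Kx^2}$ for $x>0$. Integrating this bound and using (7),
$$
\mathbb ET\le\sqrt{\pi/(2K)}+\sqrt{2\eta}.
$$

*Step 3: Conclusion.* Since $g(\cdot,d_0)$ is a quantile function, $\widehat F(x)=G\{F(x\mid d_0)\}$. By (6), the left side of (3) is at most
$$
\sqrt{\pi/(2K)}+\sqrt{2\eta}+\eta.
$$
If $\eta\le1$, the last two terms sum to at most $(1+\sqrt2)\sqrt\eta\le3\{\delta\log(N+1)\}^{1/4}$. If $\eta>1$, the right side of (3) exceeds one. This proves the theorem.

Corollary 1(a) follows by letting $K_n$ increase slowly enough. For part (b), use $q_0\le1/n$, $\epsilon_0\le2M$, and $m_j=nq_j/2$ for $j\ge1$ to obtain
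$$
\Delta\le\frac{4M^2}{\sqrt n}+\sqrt2\sum_{j=1}^Jq_j^{1/2}\,\omega(nq_j/2)^2.
$$
After reindexing by $J-j$, the sum tends to zero by dominated convergence. ∎

### A.5 Proof of Theorem 2

Take $\pi_i=1/2$ and $Q=\operatorname{Normal}(0,I_n)$. Let $\theta=(\psi,s_1,\dots,s_n)$ have independent components, with $\psi$ uniform on $\{0,1\}$ and each $s_i$ uniform on $\{-1,1\}$. Set
$$
\tau_i=2\rho\psi s_i,\qquad\rho^2=\kappa/\sqrt n,\qquad\kappa=c/6.
$$
Then $|\tau_i|\le\sqrt c\,n^{-1/4}$. The learner that returns zero has $\epsilon_j^4=8\rho^4$. Since $\sum_jq_j\le2$, it has $\Delta\le2\sqrt8\,\kappa<c$.

The signs $2w_is_i$ are independent, fair, and independent of $a$. The likelihood ratio for $\psi=1$ against $\psi=0$ is therefore
$$
L(y)=\prod_{i=1}^ne^{-\rho^2/2}\cosh(\rho y_i),
$$
and $F(0\mid d)=1/\{1+L(y)\}$. Using $\log\cosh x\ge x^2/2-x^4/12$,
$$
\log L(u)\ge\frac{\kappa}{2\sqrt n}\sum_i(u_i^2-1)-\frac{\kappa^2}{12n}\sum_iu_i^4.
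$$
Under $Q$, the right side converges in distribution to $\operatorname{Normal}(-\kappa^2/4,\kappa^2/2)$. Hence the set $\mathcal U_n=\{u:L(u)\ge9\}$ satisfies $\liminf_nQ(\mathcal U_n)>0$.

Fix $u\in\mathcal U_n$ and any calibrated method with $K\ge5$. Applying (1) with $l=\lfloor K/5\rfloor+1$ gives
$$
\Pr\nolimits_u\{\widehat F(\psi)\le1/5\}=\Pr\nolimits_u\big(\psi<\psi^*_{(l)}\big)\le\frac{K/5+1}{K+1}\le\frac13.
$$
Since $\Pr_u(\psi=0)=1/2$, the event $\{\psi=0,\ \widehat F(0)>1/5\}$ has probability at least $1/6$. On this event $y=u$, so $F(0\mid d)\le1/10$. Integrating over $u$,
$$
\mathbb E\sup_x|\widehat F(x)-F(x\mid d)|\ge Q(\mathcal U_n)/60,
$$
which is bounded away from zero for large $n$. ∎

### A.6 Proof of the Rates in Section 3.3

Constants $C$ may depend on $K$, $M$, and the bounds in Section 3.3. Fix a stage $j\ge1$, and write $q=q_{j-1}$ and $m=nq$. Define
$$
\varphi_{ki}=\frac{1\{i\in B_j\}\,w_{ki}v_i}{q\,\pi_i(1-\pi_i)}.
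$$
Given $u$ and all effect parameters, these variables are independent across $i$, with means $\tau_{ki}$. Their second and fourth central moments are at most $C(1+u_i^2)/q$ and $C(1+u_i^4)/q^3$.

Let $H$ be an orthogonal projection with $H_{ii}\le Cp/n$. Then $|H_{ii'}|\le Cp/n$ and $\sum_{i'}H_{ii'}^2=H_{ii}$. Expanding the fourth moment of an independent sum and averaging over $u$ gives
$$
\mathbb E\{H(\varphi_k-\tau_k)\}_i^4\le C\{(p/m)^2+(p/m)^3\}.
$$
Take $\widehat\tau_k^{(j)}$ to be $H\varphi_k$, clipped to $[-M,M]$. Clipping cannot increase an error and bounds it by $2M$. Therefore
$$
\epsilon_j^2\le C\min(1,\ \gamma^2+p/m),\qquad
\gamma=\sup_\theta\|\tau(\theta)-H\tau(\theta)\|_\infty.
$$

For linear moderation, $\gamma=0$. Each stage contributes at most $Cp/\sqrt n$ to $\Delta$, and there are $O(\log n)$ stages.

For smooth moderation, project onto polynomials of degree $\lfloor\beta\rfloor$ on each cell of a regular partition into order $p$ cubes. On a regular grid, the leverages are $O(p/n)$. The absolute row sums of $H$ are then bounded, because each cell has $O(n/p)$ points. Taylor's theorem gives $\gamma\le Cp^{-\beta/D}$.

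Choosing $p\asymp\max(1,m)^{D/(2\beta+D)}$ yields $\epsilon_j^2\le Cm^{-2\beta/(2\beta+D)}$. The sum defining $\Delta$ is then bounded by a geometric series of order $n^{1/2-2\beta/(2\beta+D)}$. In both cases, stage zero contributes only $O(n^{-1/2})$. ∎

### A.7 Proof of Theorem 3

For the proof, extend each phantom experiment to all units by drawing its remaining treated outcomes from $P_{\theta_k}(\cdot\mid u_i)$. Add an independent uniform variable $\zeta_0$. For fixed $u$, the tuples $(\theta_k,a_k,y_k,\zeta_k)$, $0\le k\le K$, are independent and identically distributed.

For $j\ne k$, put $R_{jk}=r\{\psi(\theta_j),d_{jk},\zeta_j\}$. Call $j$ *low* if
$$
\#\{k\ne j:R_{jk}\ge R_{kj}\}\le l-1.
$$
Suppose there are $b\ge1$ low indices. Each unordered pair among them contributes to at least one of their counts. Hence $b(b-1)/2\le b(l-1)$, so $b\le2l-1$. By symmetry, index zero is low with probability at most $(2l-1)/(K+1)$.

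Now $\psi=g(R_{0k},d_{0k})$ and $\psi_k^*=g(R_{k0},d_{0k})$. Thus $R_{0k}\ge R_{k0}$ implies $\psi\ge\psi_k^*$. If $\psi<\psi^*_{(l)}$, this can happen for at most $l-1$ indices $k$, so zero is low. This proves the first bound. Reversing the inequalities proves the second.

For a point estimator, $\psi_k^*-\psi=R_{k0}-R_{0k}$. Both terms have the law of $\psi-\widehat\psi(d_{0k})$, and Minkowski's inequality gives the last claim. ∎
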